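# The Precise Gap between Average and Worst Case Minimax Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax redundancy of a class of sources can be measured on average ($\overline R_n$) or on the worst sequence ($R_n^*$). Drmota and Szpankowski conjectured that $\overline R_n\sim R_n^*$ and, as a weaker alternative, that $\overline R_n\asymp R_n^*$. We consider *arbitrary* classes of stationary sources over a finite alphabet whose conditional probabilities are bounded below and whose memory fades exponentially. No parameterization, convexity or entropy condition is assumed. Our main result is the sharp inequality
$$R_n^*\ge (1-o(1))\left(2\sqrt{n/N}-n/N\right)\overline R_N-o(1),\qquad n\le N\le n^{1+c}.$$
We use it to prove that $\overline R_n\sim R_n^*$ if and only if $R_{2n}^*\sim R_n^*$. We also find every possible limit of $R_n^*/\overline R_n$ when $\overline R_n\sim n^\alpha$. For $0<\alpha\le 1/2$ these limits fill the interval from $(1-2\alpha)^{1-2\alpha}/(1-\alpha)^{2-2\alpha}$ to $\infty$. For $\alpha>1/2$ the limit is always infinite, so the weaker conjecture fails for every such class.

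**Index Terms:** Universal coding, minimax redundancy, minimax regret, Shtarkov sum, Gibbs sources, slow variation, less noisy channels.

## 1 Introduction

A universal code is judged by how much its length exceeds that of a code designed for the source. The excess may be averaged over the source output or maximized over all sequences. The worst case leads to an explicit sum, while the average leads to an optimization over priors that can rarely be solved. This paper asks when the explicit sum also answers the average problem, and by how much it overshoots otherwise.

Let $\mathcal S$ be a class of sources over an alphabet $\mathcal A$ of size $m\ge2$. With natural logarithms, its average and worst case minimax redundancies are
$$\overline R_n=\inf_Q\sup_{P\in\mathcal S}\sum_{x_1^n}P(x_1^n)\log\frac{P(x_1^n)}{Q(x_1^n)},\qquad R_n^*=\inf_Q\sup_{P\in\mathcal S}\max_{x_1^n}\log\frac{P(x_1^n)}{Q(x_1^n)}.$$
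Both are nondecreasing in $n$, and $\overline R_n\le R_n^*$. Integer code lengths change each by at most one bit. By the redundancy-capacity theorem [7] and Shtarkov's formula [17],
$$\overline R_n=\sup I(\theta;X_1^n),\qquad R_n^*=\log\sum_{x_1^n}\sup_{P\in\mathcal S}P(x_1^n).\tag{1}$$
The first supremum is over finitely supported priors for a random source $P_\theta\in\mathcal S$ with output $X_1^n$. In the few statements about infinite alphabets, sums become integrals and both quantities are defined as suprema over finite subclasses.

Drmota and Szpankowski [8] conjectured that for classes with at least one unknown parameter
$$\overline R_n\sim R_n^*.\tag{2}$$
Their statement includes the average minimax regret, which lies between these two quantities. They gave a sufficient condition and verified it for memoryless and Markov sources. Having found evidence against (2) for renewal processes, they proposed that in general at least
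$$\overline R_n\asymp R_n^*.\tag{3}$$

We review what is known. For regular families with $d$ parameters, both quantities equal $\frac d2\log n+O(1)$ [1, 5, 16]. For renewal processes both have order $\sqrt n$ [6, 10]. Classes of all sources with a prescribed continuity rate are studied in [18].

For general memoryless classes, Haussler and Opper [11] and Yang and Barron [19] related $\overline R_n$ to metric entropy. Upper bounds on $R_n^*$ by chaining are due to Opper and Haussler [15] and Cesa-Bianchi and Lugosi [4]. Jia, Polyanskiy and Rakhlin [12] sharpened them and gave lower bounds for prediction with adversarial side information.

The closest work concerns Gaussian location models. Mourtada [14] determined both quantities up to universal factors for every set of means, and Zadik [20] bounded Gaussian suprema from below by Bayes risks integrated over noise levels. A change of behavior at the rate $\sqrt n$ is already visible in [12, 14]. Estimates up to constant factors, however, cannot decide (2).

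Our main finding is that the worst case at length $n$ dominates the average at a *greater* length. For every class of Gibbs sources (Definition 1 below) and fixed $\rho\ge1$,
$$R_n^*\ge(\psi(\rho)-o(1))\,\overline R_{\lceil\rho n\rceil},\qquad \psi(\rho)=\frac2{\sqrt\rho}-\frac1\rho=1-\left(1-\frac1{\sqrt\rho}\right)^2.\tag{4}$$
The factor $\psi(\rho)$ is best possible for each $\rho$. Near $\rho=1$ the gain in length is of first order, while the loss $1-\psi(\rho)$ is of second order. Hence (2) forces slow variation. A chaining argument gives the converse, so the validity of (2) can be read from the Shtarkov sum alone. We also obtain the exact range of the limiting ratio for each growth exponent in $(0,1)$.

The proof of (4) uses an adversary who observes the Bayes predictor and exaggerates the deviation of the true source from it. In $n$ steps this reveals as much information as $\rho n$ genuine observations, at a small cost in likelihood. Changing the channel in this way is in the spirit of strong converse proofs [9], and the information is compared through the less noisy order of Körner and Marton [13].

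Renewal processes do not form a Gibbs class, and we make no claim about them.

Section 2 states the results and derives their short consequences. Section 3 proves the lower bounds. Section 4 proves the upper bound and constructs the extremal classes.

## 2 Summary of Main Results

### 2.1 A Lower Bound on the Worst Case Minimax Redundancy

For memoryless sources we have an inequality valid at every length.

**Theorem 1** *Let $\mathcal S$ be a class of memoryless sources over any alphabet. Suppose that for some $0<\delta<1$ their densities satisfy*
$$p\ge(1-\delta)p'\qquad\text{for all }p,p'\in\mathcal S.\tag{5}$$
*For $1\le a<1/\delta$ set*
$$\rho=\frac{a^2}{1+(a-1)\delta},\qquad \beta=1-\frac{(1-1/a)^2}{1-a\delta}.\tag{6}$$
*Then $R_n^*\ge\beta\,\overline R_{\lfloor\rho n\rfloor}$ for all $n$.*

We now turn to sources with memory. For a stationary source $P$, let $g_P(x|u)$ be the conditional probability of the next symbol $x$ given the infinite past $u$.

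**Definition 1** *A set $\mathcal S$ of stationary sources over a finite alphabet is a Gibbs class if there are $\kappa>0$, $L>0$ and $0<\gamma<1$ such that every $P\in\mathcal S$ satisfies*
$$g_P(x|u)\ge\kappa,\qquad |g_P(x|u)-g_P(x|v)|\le L\gamma^r$$
*whenever the pasts $u,v$ agree in their last $r\ge0$ symbols.*

Such sources are Gibbs measures in the sense of Bowen [3]. Examples include any set of Markov sources of bounded order with transition probabilities bounded below, and any set of hidden Markov sources with transition and emission probabilities bounded below [2]. The definition also admits infinite-dimensional classes, and every subset of a Gibbs class is again one. Throughout we put
$$\tau=\frac{\log\gamma}{\log(\gamma\kappa)}\in(0,1),\qquad\sigma=\frac\tau5 .$$

**Theorem 2** *For every Gibbs class, uniformly for $n\le N\le n^{1+\sigma/2}$,*
$$R_n^*\ge(1-o(1))\,\psi(N/n)\,\overline R_N-o(1)$$
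*as $n\to\infty$. The error terms depend only on $m,\kappa,L,\gamma$.*

### 2.2 The Two Conjectures

Gibbs sources are mixing (Lemma 3), so distinct ones are mutually singular. By (1), $\overline R_n\to\infty$ for every infinite Gibbs class. In Section 4 we prove the following counterpart of Theorem 2.

**Lemma 1** *Let $\mathcal S$ be a Gibbs class. Let $f$ be nondecreasing and unbounded, with $\overline R_N\le f(N)$ and $f(2N)\le2^{\sigma/2}f(N)$ for large $N$. There are constants $C,K_0$ such that, for each integer $K\ge K_0$ and all sufficiently large $n$,*
$$R_n^*\le\overline R_{Kn}+CK^{-1/2}f(Kn).$$

We can now decide conjecture (2).

**Theorem 3** *For an infinite Gibbs class the following are equivalent:*

(i) $\overline R_n\sim R_n^*$;

(ii) $\overline R_{2n}\sim\overline R_n$;

(iii) $R_{2n}^*\sim R_n^*$.

**Proof.** Assume (i). Theorem 2 gives $\limsup\overline R_{\lceil\rho n\rceil}/\overline R_n\le1/\psi(\rho)$ for each $\rho>1$. Applying this $j$ times with $\rho=2^{1/j}$, we get
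$$\limsup_{n\to\infty}\frac{\overline R_{2n}}{\overline R_n}\le\psi(2^{1/j})^{-j}=\left(1-O(j^{-2})\right)^{-j}.$$
Letting $j\to\infty$ proves (ii), and (i) and (ii) together give (iii).

If (ii) holds, Lemma 1 with $f(N)=\overline R_N$ gives $\limsup R_n^*/\overline R_n\le1+CK^{-1/2}$. If (iii) holds, take $f(N)=R_N^*$. Then for $Kn\le N<K(n+1)$,
$$\overline R_N\ge R_n^*-CK^{-1/2}R_{Kn}^*=(1-CK^{-1/2}-o(1))R_N^*.$$
In both cases (i) follows as $K\to\infty$. ∎

To measure the gap when the growth is faster, define
$$\Phi(\alpha)=\sup_{\rho\ge1}\rho^\alpha\psi(\rho)=\begin{cases}\dfrac{(1-2\alpha)^{1-2\alpha}}{(1-\alpha)^{2-2\alpha}}&0\le\alpha<1/2,\\[2mm] 2&\alpha=1/2,\\ \infty&\alpha>1/2.\end{cases}$$
For $\alpha<1/2$ the supremum is attained at $\sqrt\rho=(1-\alpha)/(1-2\alpha)$. Note that $\Phi(\alpha)>1$ for all $\alpha>0$.

**Theorem 4** *Let $\mathcal S$ be an infinite Gibbs class and $\alpha=\limsup(\log\overline R_n)/\log n$. Then*
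$$\limsup_{n\to\infty}R_n^*/\overline R_n\ge\Phi(\alpha).\tag{7}$$
*If $\overline R_n$ is regularly varying, then (7) holds with $\liminf$. If $\alpha>1/2$, then (3) fails, and in fact*
$$\limsup_{n\to\infty}\frac{\log R_n^*}{\log n}\ge\alpha+\frac\sigma2\left(\alpha-\frac12\right).$$

**Proof.** For each $\rho>1$ we have $\limsup\overline R_{\lceil\rho n\rceil}/\overline R_n\ge\rho^\alpha$, since otherwise iteration would give $\overline R_n=O(n^{\alpha'})$ with $\alpha'<\alpha$. Under regular variation this quotient converges to $\rho^\alpha$. Theorem 2 now gives the first two claims.

For the last claim, take $N$ along a sequence with $\overline R_N=N^{\alpha+o(1)}$. Apply Theorem 2 with $n=\lceil N^{1/(1+\sigma/2)}\rceil$ and use $\psi(\rho)\ge\rho^{-1/2}$. ∎

There is no other restriction on the ratio.

**Theorem 5** *For every $0<\alpha<1$ and every $\Lambda\in[\Phi(\alpha),\infty]$ there is a binary Gibbs class with $\overline R_n\sim n^\alpha$ and $R_n^*/\overline R_n\to\Lambda$.*

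Each $\rho>1$ attains the supremum defining $\Phi(\alpha)$ for some $\alpha\in(0,1/2)$. Taking $\Lambda=\Phi(\alpha)$ gives a class with $R_n^*\sim\psi(\rho)\overline R_{\lceil\rho n\rceil}$, so (4) is sharp for every $\rho$. Theorem 5 also shows that for $0<\alpha\le1/2$ the exponent alone does not decide (3).

**Remark 1.** In (6) we have $\rho\ge a$ and $\beta=1-O((a-1)^2)$ as $a\to1$. Hence the first part of the proof of Theorem 3, with $a=3^{1/j}$, shows that (2) forces $\overline R_{2n}\sim\overline R_n$ for *every* memoryless class with bounded density ratios.

If moreover the log-densities are totally bounded in the supremum norm, then for each $\delta$ the class is a finite union of classes satisfying (5). The average redundancy of this union exceeds the largest one among its parts by $O(1)$. So (4) and (7) hold for every infinite class of this kind, including Hölder balls of densities on a cube that are bounded away from zero.

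**Remark 2.** The positivity assumption in Remark 1 cannot be dropped. Fix $0<\alpha<1$. For each integer $s\ge1$ take $\lceil e^{s^\alpha}\rceil$ independent subsets of $[0,1]$ of measure $\exp(-s^{\alpha-1})$. Consider the memoryless sources that are uniform on one of these sets.

The sources with $s\ge n$ have density at most $e^{n^\alpha}$ on $[0,1]^n$, and there are at most $n\lceil e^{n^\alpha}\rceil$ others. Thus $R_n^*\le n^\alpha+O(\log n)$. Under the uniform prior on the sets with $s=n$, the expected number of these sets that contain the whole sample is at most $2$. Thus $\overline R_n\ge n^\alpha-\log2$, and $\overline R_n\sim R_n^*\sim n^\alpha$.

## 3 Analysis of the Lower Bound

Let $\theta$ index a random member of $\mathcal S$, and let $Y$ be a random sequence of length $n$ with distribution $Q$. *Whatever their joint distribution*, Jensen's inequality and (1) give
$$R_n^*\ge\mathbf E\log\frac{P_\theta(Y)}{Q(Y)}.\tag{8}$$
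If $Y$ is generated by $P_\theta$, the right side is $I(\theta;Y)$. We shall do better by generating $Y$ differently.

### 3.1 Proof of Theorem 1

The theorem is trivial if $\beta<0$. Otherwise it follows from (1), (8) and the next lemma.

**Lemma 2** *Let $\theta$ have any distribution on a finite family $\{p_\theta\}$ satisfying (5), and let $a,\rho,\beta$ be as in Theorem 1. Given $\theta$, let $X_1,X_2,\ldots$ be independent with density $p_\theta$. There is a sequence $Y_1^n$, jointly distributed with $\theta$ and with marginal density $Q$, such that*
$$\mathbf E\log\frac{\prod_{t=1}^np_\theta(Y_t)}{Q(Y_1^n)}\ge\beta\,I(\theta;Y_1^n),\tag{9}$$
$$I(\theta;Y_1^n)\ge I\big(\theta;X_1^{\lfloor\rho n\rfloor}\big).\tag{10}$$

**Proof.** The densities have a common support, to which we restrict. Condition (5) extends to their convex hull. Suppose $Y_1^t$ has been generated. Put $\bar p=\mathbf E[p_\theta\mid Y_1^t]$ and define the affine map
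$$Tp=\bar p+a(p-\bar p).$$
Then $Tp_\theta$ integrates to one and is at least $(1-a\delta)\bar p>0$. Given $(\theta,Y_1^t)$, draw $Y_{t+1}$ from $Tp_\theta$. We shall use Taylor's formula in the form
$$D(p\|q)=\int\!\!\int_0^1\frac{(1-z)(p-q)^2}{q+z(p-q)}\,dz,\tag{11}$$
where the outer integral is over the alphabet.

We first prove (9). The density of $Y_{t+1}$ given $Y_1^t$ alone is $T\bar p=\bar p$. So step $t+1$ contributes $\mathbf E\,D(Tp_\theta\|\bar p)$ to $I(\theta;Y_1^n)$, and it contributes
$$\mathbf E\,[D(Tp_\theta\|\bar p)-D(Tp_\theta\|p_\theta)]$$
to the left side of (9). With $\xi=p_\theta/\bar p-1\ge-\delta$, formula (11) gives
$$D(Tp_\theta\|\bar p)=a^2\int\bar p\,\xi^2\int_0^1\frac{(1-z)\,dz}{1+za\xi},$$
$$D(Tp_\theta\|p_\theta)=(a-1)^2\int\bar p\,\xi^2\int_0^1\frac{(1-z)\,dz}{1+za\xi+(1-z)\xi}.$$
If $\xi\ge0$, the second denominator is at least the first. If $\xi<0$, the second is at least $1-a\delta$ and the first is at most $1$. Therefore $D(Tp_\theta\|p_\theta)\le(1-\beta)D(Tp_\theta\|\bar p)$. Summing over $t$ proves (9).

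We now prove (10). Every density $q'$ in the convex hull satisfies
$$Tq'=q'+(a-1)(q'-\bar p)\le(1+(a-1)\delta)\,q'.$$
Also $Tp-Tq=a(p-q)$. Using these facts in (11), with $q'=q+z(p-q)$, we obtain
$$D(Tp\|Tq)\ge\rho\,D(p\|q)\tag{12}$$
for all $p,q$ in the convex hull.

Take $X$ and $Y$ conditionally independent given $\theta$, and set
$$F(t,s)=I(\theta;Y_1^t,X_1^s),\qquad q=\mathbf E[p_\theta\mid Y_1^t,X_1^s].$$
Since $T$ is affine and is determined by $Y_1^t$,
$$F(t+1,s)-F(t,s)=\mathbf E\,D(Tp_\theta\|Tq),\qquad F(t,s+1)-F(t,s)=\mathbf E\,D(p_\theta\|q).$$
The last expression is the minimum of $\mathbf E\,D(p_\theta\|\cdot)$ over all predictors based on $(Y_1^t,X_1^s)$, so it is nonincreasing in $s$. Hence $F$, extended to real $s\ge0$ by linear interpolation, is concave and nondecreasing in $s$. It follows that
$$F(t+1,s)-F(t,s)\ge\rho\,[F(t,s+1)-F(t,s)]\ge F(t,s+\rho)-F(t,s).$$
The first inequality holds at integers by (12), and between integers by linearity. The second uses concavity and $\rho\ge1$. Consequently
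$$F(n,0)\ge F(n-1,\rho)\ge\cdots\ge F(0,n\rho),$$
which proves (10). ∎

### 3.2 Reduction to Independent Blocks

From here to the end of Section 4.1, $\mathcal S$ is a Gibbs class, $n$ is large, and
$$k=\lceil\log^2n\rceil,\qquad b=k^2,\qquad\ell=2k^3.$$
The letter $C$ denotes constants depending only on $m,\kappa,L,\gamma$. The letter $\zeta$ denotes nonnegative quantities that vanish faster than every power of $n$, uniformly over sources and priors. Both may change from line to line.

Let $P(\cdot|u)$ be the distribution of $X_1^\infty$ given the past $u$, and put $B=L/(\kappa(1-\gamma))$. Multiplying conditional probabilities shows that, for every event $E$ of the future,
$$P(E|u)\le e^{B\gamma^r}P(E|v)\quad\text{if $u,v$ agree in their last $r$ symbols.}\tag{13}$$
Part (i) of the next lemma is a weak form of a standard mixing property [3]. We include a proof because we need it uniformly over the class.

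**Lemma 3** *Fix $A>0$ and let $n$ be large.*

(i) *If $E$ depends only on $X_{b+1}^\infty$, then $e^{-\zeta}P(E)\le P(E|u)\le e^{\zeta}P(E)$ for every past $u$. Hence at most $n^A$ blocks separated by gaps of length at least $b$ have a joint distribution within a factor $e^{\pm\zeta}$ of the product of their marginals.*

(ii) *Let $P,P'\in\mathcal S$ and $n^{-A}\le\eta\le1$. If $|P(w)-P'(w)|\le\eta$ for all words of length at most $k+1$, then for words $w$ of every length*
$$|\log P(w)-\log P'(w)|\le C(|w|+b)\,\eta^\tau.$$

**Proof.** (i) For any future event $E$ put $h_j(u)=P(X_{j+1}^\infty\in E\mid u)$. This function has stationary mean $P(E)$, so $h_j\le e^BP(E)$ by (13). Moreover,
$$h_{j+k}(u)=\sum_{w\in\mathcal A^k}P(w|u)\,h_j(uw).$$
By (13), the total variation distance between $P(\cdot|u)$ and $P(\cdot|v)$ is at most $1-e^{-B}$, and $|h_j(uw)-h_j(vw)|\le C\gamma^kP(E)$. Writing $\operatorname{osc}=\sup-\inf$, we find
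$$\operatorname{osc}h_{j+k}\le(1-e^{-B})\operatorname{osc}h_j+C\gamma^kP(E).$$
After $k$ iterations, $\operatorname{osc}h_b\le\zeta P(E)$. The statement about blocks follows by successive conditioning.

(ii) Choose $r\le k$ with $(\gamma\kappa)^{r+1}<\eta\le(\gamma\kappa)^r$. Let $v$ consist of the last $r$ symbols of a past $u$. Then $g_P(x|u)$ is within $L\gamma^r$ of $P(vx)/P(v)$, and likewise for $P'$. These two quotients differ by at most $2\eta/\kappa^r\le2\gamma^r$. Hence
$$|g_P-g_{P'}|\le(2L+2)\gamma^r\le C\eta^\tau.$$
Start both sources from the same past. Since $g_P,g_{P'}\ge\kappa$, the log-probabilities of the event $X_{b+1}^{b+|w|}=w$ differ by at most $C(|w|+b)\eta^\tau$. By (i), removing the conditioning costs $\zeta\le\eta^\tau$. ∎

Let $p_\theta$ now denote the marginal of $P_\theta$ on $\mathcal A^\ell$. Given $\theta$, let $W_1,W_2,\ldots$ be independent blocks with distribution $p_\theta$. They carry almost the same information as the source output.

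**Lemma 4** *Fix $A>0$. For every finitely supported prior, every $1\le J\le n^A$ and $M=J(\ell+b)$,*
$$I(\theta;W_1^J)-\zeta\le I(\theta;X_1^M)\le(1+2/k)\,I(\theta;W_1^J)+\zeta.$$

**Proof.** Cut $X_1^M$ into $J$ segments of length $\ell+b$, and let $V$ retain the first $\ell$ symbols of each. By Lemma 3(i), the distributions of $(\theta,V)$ and $(\theta,W_1^J)$ agree within a factor $e^{\pm\zeta}$. Both information densities are bounded in absolute value by $M\log(1/\kappa)$. Thus $|I(\theta;V)-I(\theta;W_1^J)|\le\zeta$, which gives the left inequality.

For $t>k$ put
$$e_t=H(X_t|X_1^{t-1})-H(X_{k+1}|X_1^k,\theta).$$
The mixture is stationary, so $e_t$ is nonincreasing. By (13),
$$e_t\le I(\theta;X_t|X_1^{t-1})\le e_t+\zeta,$$
and in particular $e_t\ge-\zeta$.

Call a position *inner* if it is among the last $\ell-k$ positions of a retained block. In the chain rule for $I(\theta;V)$ an inner position $t$ contributes at least $e_t$, because the retained past is part of $X_1^{t-1}$ and includes $X_{t-k}^{t-1}$. Hence
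$$I(\theta;V)\ge I(\theta;X_1^k)+\sum_{t\text{ inner}}e_t.$$
Each run of $\ell-k$ inner positions is followed by at most $b+k$ other positions. Since $e_t$ is nonincreasing,
$$I(\theta;X_1^M)\le I(\theta;X_1^k)+\left(1+\frac{b+k}{\ell-k}\right)\sum_{t\text{ inner}}e_t+\zeta.$$
As $(b+k)/(\ell-k)\le2/k$, the right inequality follows. ∎

### 3.3 Proof of Theorem 2

The block distributions need not satisfy (5) with a small $\delta$. We therefore spend a few blocks on locating the source, and apply Lemma 2 afterwards.

Fix a finitely supported prior and set
$$J=\left\lfloor\frac n{\ell+b}\right\rfloor,\qquad J_0=\lceil J/k\rceil,\qquad J_1=J-J_0,\qquad J'=\left\lceil\frac N{\ell+b}\right\rceil.$$
Deleting symbols cannot increase the Shtarkov sum. By Lemma 3(i),
$$R_n^*\ge\log\sum_{w_1,\ldots,w_J}\max_\theta\prod_{j=1}^Jp_\theta(w_j)-\zeta.\tag{14}$$

Let $W=W_1^{J_0}$, and let $W'$ consist of $J'$ further blocks. Let $\hat P(w)$ be the fraction of the blocks in $W$ that begin with $w$. Define
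$$\Theta(W)=\{\theta:\ |P_\theta(w)-\hat P(w)|\le n^{-1/4}\text{ whenever }|w|\le k+1\},$$
and let $G$ be the indicator of $\theta\in\Theta(W)$. Hoeffding's inequality gives
$$\Pr\{G=0\}\le2m^{k+2}\exp(-2J_0n^{-1/2})\le\zeta.$$
By Lemma 3(ii), the family $\{p_\theta:\theta\in\Theta(W)\}$ satisfies (5) with $\delta=n^{-\sigma}$.

Take $a^2=(1+2/k)N/n$ and define $\rho,\beta$ by (6). Then $a^2\delta=O(n^{-\sigma/2})$, so
$$\rho J_1/J'\ge(1+2/k)(1-1/k)(1-o(1/k))\ge1.$$
Furthermore $\beta=\psi(a^2)-O(a\delta)$ and $\psi(a^2)\ge1/a$. Therefore $0<\beta\le1$ and
$$\beta=(1-o(1))\,\psi(N/n).\tag{15}$$

We now generate $Y=Y_1^{J_1}$. If $G=1$, use Lemma 2 with the conditional distribution of $\theta$ given $(W,G)$. If $G=0$, draw independent blocks from $p_\theta$. Apply (8) to the memoryless class in (14) and the sequence $(W,Y)$. Write $Q$ for the conditional distributions of $Y$, and $p_\theta(Y)=\prod_tp_\theta(Y_t)$. Since $H(Y|W)\ge H(Y|W,G)$,
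$$R_n^*+\zeta\ge I(\theta;W)+\mathbf E\log\frac{p_\theta(Y)}{Q(Y|W)}\ge I(\theta;W)+\mathbf E\log\frac{p_\theta(Y)}{Q(Y|W,G)}.$$

Conditionally on $G=0$, the last expectation is a mutual information and hence nonnegative. Conditionally on $G=1$, it is at least $\beta I(\theta;W'|W,G=1)$ by Lemma 2. Also,
$$I(\theta;W'|W)\le\Pr\{G=1\}\,I(\theta;W'|W,G=1)+H(G)+\Pr\{G=0\}J'\ell\log m,$$
and the last two terms are at most $\zeta$. Combining these estimates with Lemma 4, we obtain
$$R_n^*\ge I(\theta;W)+\beta I(\theta;W'|W)-\zeta\ge\beta I(\theta;W')-\zeta\ge\frac{\beta}{1+2/k}\,I(\theta;X_1^N)-\zeta.$$
Taking the supremum over priors and using (15) completes the proof. ∎

## 4 Analysis of the Upper Bound and the Extremal Classes

### 4.1 Proof of Lemma 1

We use chaining, as in [4, 15], and control the sizes of the nets by the average redundancy, as in [11]. Fix $K$ and let
$$d(P,P')^2=\sum_{w\in\mathcal A^\ell}\left(\sqrt{P(w)}-\sqrt{P'(w)}\right)^2.$$
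This distance dominates the total variation distance on $\mathcal A^\ell$, so Lemma 3(ii) applies to sources that are close in $d$.

Put $N_i=2^iKn$ and $\eta_i^2=8\ell f(N_i)/N_i$ for $0\le i\le i_*$, where $i_*$ is the first index with $N_i\ge n^{2/\sigma}$. The growth condition on $f$ gives, for large $n$,
$$\eta_{i+1}\le2^{-1/4}\eta_i,\qquad\eta_i\le N_i^{-1/4}.$$

*Nets.* Let $\mathcal N\subset\mathcal S$ be finite with pairwise distances exceeding $\eta_i$. Let $\theta,\theta'$ be independent and uniform on $\mathcal N$. Let $W$ consist of $\lfloor N_i/(\ell+b)\rfloor$ independent blocks drawn from $p_\theta$. Comparing the posterior with the distribution proportional to $\sqrt{p_\theta(W)}$, and then using Jensen's inequality, we get
$$I(\theta;W)\ge\mathbf E\log\frac{\sqrt{p_\theta(W)}}{\mathbf E_{\theta'}\sqrt{p_{\theta'}(W)}}\ge-\log\mathbf E\sqrt{\frac{p_{\theta'}(W)}{p_\theta(W)}}\ge-\log\left(\frac1{|\mathcal N|}+e^{-3f(N_i)}\right).$$
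The last step uses that the Hellinger affinity of one block is at most $e^{-\eta_i^2/2}$ when $\theta\ne\theta'$. By Lemma 4, $I(\theta;W)\le\overline R_{N_i}+\zeta$. Hence there is a maximal such set $\mathcal N_i$. It is an $\eta_i$-net of $\mathcal S$, and
$$\log|\mathcal N_i|\le\overline R_{N_i}+1.\tag{16}$$

*Chains.* Map each $P\in\mathcal S$ to a nearest $P_{i_*}\in\mathcal N_{i_*}$, and each $P_i\in\mathcal N_i$ to a nearest $P_{i-1}\in\mathcal N_{i-1}$. Then $d(P_i,P_0)\le7\eta_0$. By Lemma 3(ii), $P_i/P_0$ lies in $[1/2,2]$ on words of length at most $\ell$.

Round $n$ up to a multiple of $\ell/2$, which can only increase $R_n^*$. Write a sequence of this length as $x=v_0v_1\cdots v_J$, where $|v_j|=\ell/2$ and $J\le2n/\ell$. Lemma 3(ii) and the choice of $i_*$ give $P(x)\le eP_{i_*}(x)$. With $\phi_P(vv')=\log P(v'|v)$, inequality (13) gives
$$\Big|\log P(x)-\log P(v_0)-\sum_{j=1}^J\phi_P(v_{j-1}v_j)\Big|\le\zeta.$$

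Fix $P_0\in\mathcal N_0$ at which some chain ends. Take expectations under $P_0$, and set
$$S(\phi)=\sum_{j=1}^J\big(\phi(v_{j-1}v_j)-\mathbf E\phi\big).$$
Nonnegativity of divergence gives $\mathbf E(\phi_{P_{i_*}}-\phi_{P_0})\le0$. So every $P$ whose chain ends at $P_0$ satisfies
$$\log\frac{P(x)}{P_0(x)}\le2+\sum_{i=1}^{i_*}Z_i,\qquad Z_i=\max S(\phi_{P_i}-\phi_{P_{i-1}}).\tag{17}$$
The maximum is over the at most $|\mathcal N_i|$ links at level $i$ of such chains.

*One link.* Let $\phi=\phi_{P_i}-\phi_{P_{i-1}}$. Then
$$\|\phi\|_\infty\le C\ell N_{i-1}^{-\tau/4}\le N_i^{-\sigma},\qquad\mathbf E\phi^2\le32\eta_{i-1}^2.$$
The first bound comes from Lemma 3(ii). For the second, apply
$$\min(p,q)\log^2(p/q)\le4(\sqrt p-\sqrt q)^2$$
to words of lengths $\ell$ and $\ell/2$, using $P_0\le2\min(P_i,P_{i-1})$ and the fact that Hellinger distance decreases under marginalization.

Split $S(\phi)$ according to $j$ modulo $3$. Within one part, the words $v_{j-1}v_j$ are separated by $\ell/2\ge b$ symbols. Hölder's inequality, Lemma 3(i) and the bound $e^y\le1+y+y^2$ for $|y|\le1$ yield
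$$\log\mathbf Ee^{\lambda S(\phi)}\le3J\lambda^2\,\mathbf E\phi^2+\zeta\qquad\text{if }\lambda\ge0,\ 3\lambda\|\phi\|_\infty\le1.$$
The choice $\lambda_i=\sqrt K\,2^{\sigma i}$ is admissible for large $n$, and it satisfies $J\lambda_i^2\eta_{i-1}^2\le32f(N_i)$. Bounding the maximum by a sum and using (16), we find $\log\mathbf Ee^{\lambda_iZ_i}\le Cf(N_i)$.

*Summation.* Choose $K_0$ so that $\sum_{i\ge1}1/\lambda_i\le1$ for $K\ge K_0$. By Hölder's inequality,
$$\log\mathbf E\exp\Big(\sum_iZ_i\Big)\le C\sum_i\frac{f(N_i)}{\lambda_i}\le\frac{Cf(Kn)}{\sqrt K}\sum_{i\ge1}2^{-\sigma i/2}.$$
By (17), this bounds the logarithm of the Shtarkov sum of the sources attached to $P_0$, up to the additive constant $2$. Summing over $P_0\in\mathcal N_0$ and using (16) gives
$$R_n^*\le\overline R_{Kn}+3+CK^{-1/2}f(Kn).$$
Since $f$ is unbounded, the constant $3$ is absorbed for large $n$. ∎

### 4.2 Proof of Theorem 5

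Let $\mathcal A=\{-1,1\}$, and let $U$ be the uniform memoryless source. For each sufficiently large integer $s$, let $r=r_s$ be the least integer with
$$(3/4)^r\le s^{-4/\alpha}.$$
We use stationary Markov sources of order $r$ of the form
$$g(x|u)=\tfrac12\big(1+\delta_s\,x\,\chi(u)\big),\qquad\chi:\mathcal A^r\to\{-1,0,1\},\tag{18}$$
where $0<\delta_s\le1/2$ and $\delta_s$ is bounded by a fixed negative power of $s$. Since $r_s=O(\log s)$, all these sources together form a Gibbs class. We record three facts.

(a) The divergence of such a source from $U$ on $\mathcal A^n$ is at most $n\,P\{\chi\ne0\}\,(\delta_s^2/2+O(\delta_s^4))$. This holds because $H(X_1^n)$ is at least $n$ times the entropy rate.

(b) Call $X_{t-r}^{t-1}$ the context at time $t>r$. Each symbol has conditional probability at most $3/4$. Hence a context equals a given word, or the context at a given earlier time, with probability at most $(3/4)^r$.

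(c) For a union over $s$ of families of the form (18), each of the two redundancies equals its supremum over the families plus $O(\log n)$. Indeed, all sources with $\delta_s\le1/n$ satisfy $P\le eU$ on $\mathcal A^n$, and only polynomially many $s$ remain. It suffices to mix $U$ and their coding distributions with equal weights.

*A class with the least ratio.* Let $\delta_s^2=2s^{\alpha-1}$, $\varepsilon=1/\log s$ and $M=\lfloor e^{(1-3\varepsilon)s^\alpha}\rfloor$. Choose $\chi_1,\ldots,\chi_M:\mathcal A^r\to\{-1,1\}$ independently and uniformly. Generate $X_1^s$ from the source with a uniform index $\theta$, and put
$$S_j=\sum_{t=r+1}^sX_t\,\chi_j(X_{t-r}^{t-1}).$$

The sum $S_\theta$ consists of independent signs of mean $\delta_s$. By Hoeffding's inequality it exceeds the threshold $(1-\varepsilon)(s-r)\delta_s$ with probability $1-o(1)$. By (b), all contexts are distinct with probability $1-o(1)$. Given such a sequence, each $S_j$ with $j\ne\theta$ is a sum of independent fair signs, and it exceeds the threshold with probability at most
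$$\exp\left(-(1-\varepsilon)^2(s-r)\delta_s^2/2\right)=o(1/M).$$
So for some choice of the $\chi_j$, the index $\theta$ can be decoded with error probability $o(1)$. Call the resulting family $\mathcal S_s$, and let $\mathcal S=\bigcup_s\mathcal S_s$.

Fano's inequality gives $\overline R_n(\mathcal S_n)\ge(1-o(1))n^\alpha$. For $s\le n$, both redundancies of $\mathcal S_s$ are at most $\log M\le n^\alpha$. For $s>n$, (a) gives $\overline R_n(\mathcal S_s)\le(1+o(1))n^\alpha$. By (c),
$$\overline R_n(\mathcal S)\sim n^\alpha.\tag{19}$$

It remains to bound $R_n^*(\mathcal S_s)$ for $s>n$. Let $y=\operatorname{artanh}\delta_s$ and $\lambda=\sqrt{s/n}$. Then
$$\frac{(1+\delta_s)^\lambda+(1-\delta_s)^\lambda}2=(1-\delta_s^2)^{\lambda/2}\cosh(\lambda y)\le\exp\frac{\lambda^2y^2-\lambda\delta_s^2}2.$$
For a fixed initial context, $\mathbf E_U(P/U)^\lambda$ is the $n$th power of the left side. By convexity this is also an upper bound for the stationary source. Therefore
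$$R_n^*(\mathcal S_s)\le\frac1\lambda\log\sum_{P\in\mathcal S_s}\mathbf E_U\Big(\frac PU\Big)^\lambda\le\frac{s^\alpha}\lambda+\frac n2(\lambda y^2-\delta_s^2)=(1+o(1))\,s^\alpha\psi(s/n),$$
uniformly in $s>n$. Together with (c), this shows that
$$\limsup_{n\to\infty}n^{-\alpha}R_n^*(\mathcal S)\le\Phi(\alpha).\tag{20}$$

*Raising the ratio.* Now take $\delta_s=\min(\Lambda,\log s)\,s^{\alpha-1}$. Let $\mathcal S'_s$ contain all sources (18) for which $\chi$ has at most $s$ nonzero values, and let $\mathcal S'=\bigcup_s\mathcal S'_s$. We claim that
$$\overline R_n(\mathcal S')=o(n^\alpha),\qquad n^{-\alpha}R_n^*(\mathcal S')\to\Lambda.\tag{21}$$

If $s\le n^{\alpha/2}$, both redundancies of $\mathcal S'_s$ are at most $\log|\mathcal S'_s|=O(s\log s)=o(n^\alpha)$. If $s>n^{\alpha/2}$, then (a) and (b) give $\overline R_n(\mathcal S'_s)=O(ns^{1-4/\alpha})=O(1)$. With (c), this proves the first claim.

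For the second claim, take $s=n$ and any sequence $x_1^n$ with distinct contexts. Such sequences have $U$-probability $1-o(1)$. Set $\chi(x_{t-r}^{t-1})=x_t$ for $r<t\le n$, and $\chi=0$ elsewhere. Then
$$P(x_1^n)/U(x_1^n)\ge(1-\delta_n)^r(1+\delta_n)^{n-r},$$
so $R_n^*(\mathcal S')\ge(1-o(1))n\delta_n$. This is the required lower bound, and it suffices if $\Lambda=\infty$.

Let $\Lambda<\infty$ and $s>n^{\alpha/2}$. Let $\nu$ count the times $r<t\le n$ whose context has occurred before. Every $P\in\mathcal S'_s$ satisfies
$$\log\frac{P(x_1^n)}{U(x_1^n)}\le\delta_s\big(\min(n,s)+r+\nu\big)\le\Lambda n^\alpha+o(1)+\delta_s\nu.$$
Split $\nu$ according to $t$ modulo $r$. Under $U$, given $X_1^{t-r-1}$, the context at time $t$ is a repetition with probability at most $n2^{-r}\le1/n$. Hölder's inequality over the $r$ parts gives
$$\mathbf E_Ue^{\delta_s\nu}\le\left(1+e^{r\delta_s}/n\right)^n=O(1).$$
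Thus $R_n^*(\mathcal S'_s)\le\Lambda n^\alpha+O(1)$, and (21) follows from (c).

Finally, consider $\mathcal S\cup\mathcal S'$. Each of its redundancies is within $\log2$ of the larger of the corresponding values for $\mathcal S$ and $\mathcal S'$. Since $\Lambda\ge\Phi(\alpha)$, relations (19)–(21) give $\overline R_n\sim n^\alpha$ and $R_n^*/\overline R_n\to\Lambda$. ∎
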